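# ASYMPTOTICALLY OPTIMUM NONADAPTIVE GROUP TESTS FOR OBJECTS WITH HETEROGENEOUS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the expected number of unresolved negative objects over all nonadaptive group testing designs, to first order in the number $v$ of tests. The objects occur in a fixed number of parts, of sizes $n_l$, and the positives are uniformly distributed within each part. The numbers of positives in the parts may have any joint distribution, provided that they lie between $J$ and a fixed multiple of $J$. We assume that $J$ and $v/J$ are large and that $v/J$ is at most a fixed multiple of every $\log(n_l/J)$. The minimum is then given by a convex program, whose optimum exponents are unique and are characterized by a stationarity condition. For known numbers of positives, Bruno, Sun, and Torney found the optimum among random incidence designs. In that case our program has a closed-form solution, which attains the same performance with asymptotically $1/(e\log^2 2)\approx0.766$ times as many tests.

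**Key words.** group testing, experimental design, heterogeneous priors, convex optimization, correlation inequalities

**AMS subject classifications.** 60C05, 60E15, 62K05, 94B65

## 1. Introduction.

A group test reports whether a chosen group of objects contains a *positive*. In a nonadaptive design all groups are chosen before any result is known. A negative result clears every object in its group, and a negative object which is never cleared is *unresolved*. For example, when a clone library is screened, the unresolved negatives must be examined again, together with the positives. Long clones are more likely to be positive than short ones, and a good design should use this information.

Bruno, Sun, and Torney [3] divided the objects into parts, each with a known number of uniformly distributed positives. They considered *random incidence designs*, in which an object of part $l$ enters each test independently with probability $r_l$. Their main theorem states that the expected number of unresolved negatives has exactly one candidate-minimum stationary point, which is its global minimum over the $r_l$. They expected other designs to be better, and they closed by asking for the optimum designs under more general priors.

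For homogeneous objects, better designs are known. Placing each object in a fixed number of tests raises the constant in the relevant exponent from $1/e$ to $\log^2 2$ [5, 8, 12]. Mézard and Toninelli [12] proved a matching bound for all designs when the objects are independently positive with a common probability. Their proof uses the Harris–FKG inequality, which is unavailable when the numbers of positives are prescribed. For that situation, following a question of Alon, Gilboa, and Gueron [1], Hunter, Milojević, Sudakov, and Tomon [6] showed that a random subset of a $v$-set is covered by $j$ independent copies with probability at least $2^{-v/j-2}$. This has the constant $\log 2$, and it counts the event that the set is itself among the copies. Work on nonuniform priors, such as [10, 11], has concerned the probability of recovering the positives. Numbers of incidences which are logarithmic in the prior occur both in [3] and in weighted Bloom filters [2].

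We remove the restriction to random incidence designs, and we allow the numbers of positives to be random and arbitrarily dependent. The number of parts is fixed, the numbers of positives are large and comparable, and the number of tests lies in the range (1) below. Theorem 1 then determines the global minimum over all designs, up to a factor $1+o(1)$ in the number of tests. This range includes expectations far below one and requires no relation between the number of positives and the logarithm of the number of objects. Our result is asymptotic, whereas that of [3] is exact within its family.

The main difficulty is that a design may treat different parts quite differently, so that their incidences meet in a rigid pattern. In section 4 we exclude this for random sets whose self-overlap is controlled. In section 5 we reduce an arbitrary design to that case. The argument borrows pinning [13, 14], martingales of conditional distributions [4], and the energy increment of regularity lemmas [15]. Our construction adapts the designs of [8], and our stationarity condition is of the type of Kiefer and Wolfowitz [9].

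## 2. The model, the designs, and the criterion.

There are $L$ parts, and part $l$ has $n_l$ objects. The vector $\mathbf j=(j_1,\dots,j_L)$ of numbers of positives has a known distribution $\pi$. Given $\mathbf j$, the positives form independent, uniformly random subsets of the parts. We fix $L$ and $\kappa\ge1$ and assume that $\pi$ is concentrated on the box $[J,\kappa J]^L$, where $J$ is a positive integer. A point mass $\pi$ gives the model of [3].

A design assigns to each object $i$ its *column* $x_i\subseteq[v]=\{1,\dots,v\}$, the set of tests containing it. The number of negative objects whose columns are covered by the columns of the positives is $\tilde N$. Let $E^*(v)$ be the minimum of $\mathbb E(\tilde N)$ over all designs. Randomizing the design cannot lower this minimum. Our range of parameters is

$$J\ge J_0,\qquad J_0\le v/J\le\kappa\min_l\log(n_l/J),\tag{1}$$

with $J_0$ large. In particular, we may assume $n_l\ge2\kappa J$. Logarithms are natural.

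A point $\mathbf r\in[0,1]^L$ describes a kind of test, which contains a fraction $r_l$ of part $l$. A finite measure $\nu$ on $[0,1]^L$ specifies how many tests of each kind are used. Put

$$\psi(z)=-\log(1-e^{-z}),\qquad f_l(\mathbf j,\mathbf r)=r_l\,\psi(\mathbf j\cdot\mathbf r),$$

with $f_l(\mathbf j,\mathbf 0)=0$. Define the *exponents* of $\nu$ and its objective by

$$\Phi_l(\mathbf j,\nu)=\int f_l(\mathbf j,\mathbf r)\,d\nu(\mathbf r),\qquad F(\nu)=\sum_{\mathbf j}\pi(\mathbf j)\sum_l n_l\,e^{-\Phi_l(\mathbf j,\nu)}.$$

Let $F^*(v)$ be the infimum of $F$ over measures of mass at most $v$.

The elementary inequality $z\psi(z)\le\log^22$, with equality only at $z=\log2$, shows that every such measure satisfies

$$\sum_l j_l\,\Phi_l(\mathbf j,\nu)\le v\log^22.\tag{2}$$

The point $\mathbf r^\circ=(1,\dots,1)/(L\kappa J)$ satisfies $f_l(\mathbf j,\mathbf r^\circ)\ge c/J$ throughout the box, where $c=\psi(1)/(L\kappa)$. Adding mass at this point gives

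$$F^*(v+u)\le e^{-cu/J}F^*(v),\qquad u\ge0.\tag{3}$$

## 3. The global minimum of $\mathbb E(\tilde N)$.

We first solve the convex program and then realize its solution by a design.

**DEFINITION.** A measure $\nu$ of mass $v$ is *stationary* if it is concentrated on the points which maximize

$$h_\nu(\mathbf r)=\sum_{\mathbf j}\pi(\mathbf j)\sum_l n_l\,e^{-\Phi_l(\mathbf j,\nu)}f_l(\mathbf j,\mathbf r).$$

**LEMMA 1.** *Stationary measures exist, and they are exactly the measures attaining $F^*(v)$. They all have the same exponents at every $\mathbf j$ with $\pi(\mathbf j)>0$.*

*Proof.* The $f_l$ are continuous, so the attainable arrays of exponents form a compact convex set. As a function of this array, $F$ is strictly convex. Hence exactly one array is optimum. A minimizer has mass $v$, by (3). By convexity, a measure $\nu$ of mass $v$ is a minimizer if and only if the derivative of $F$ toward every $v\delta_{\mathbf r}$ is nonnegative. That derivative is $\int h_\nu\,d\nu-v\,h_\nu(\mathbf r)$. □

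**LEMMA 2.** *For $0<\epsilon<1$, if $J$ and $v/J$ are sufficiently large in terms of $L,\kappa,\epsilon$, then $E^*(v)\le F^*((1-\epsilon)v)$.*

*Proof.* Write $\mathbf z=J\mathbf r$ and $\mathbf u=\mathbf j/J$, so that $Jf_l=z_l\psi(\mathbf u\cdot\mathbf z)$. For $\mathbf u\in[1,\kappa]^L$ these functions of $\mathbf z$ are equicontinuous and tend uniformly to zero at infinity. Hence there is a finite set $\mathcal Z\subset(0,\infty)^L$, depending only on $L,\kappa,\epsilon$, such that every $\mathbf z$ can be moved to $\mathcal Z$ without decreasing any of these functions by more than $c\epsilon/2$. Include $J\mathbf r^\circ$ in $\mathcal Z$.

Take a stationary $\nu$ of mass $(1-\epsilon)v$, move it to $\mathcal Z$, and add mass $\epsilon v$ at $J\mathbf r^\circ$. The resulting masses $v_{\mathbf z}$ total $v$ and satisfy

$$J^{-1}\sum_{\mathbf z}v_{\mathbf z}z_l\psi(\mathbf u\cdot\mathbf z)\ge\Phi_l(\mathbf j,\nu)+c\epsilon v/(2J).\tag{4}$$

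Reserve $\lfloor v_{\mathbf z}\rfloor$ tests for each $\mathbf z$. For each part $l$, form from them as many disjoint blocks of size $\lceil J/z_l\rceil$ as possible. Every object of part $l$ joins one uniformly chosen test in each of its blocks, all choices being independent. A test reserved for $\mathbf z$ is positive with probability at most $1-\prod_g(1-z_g/J)^{j_g}$.

The indicators of a single uniform choice are negatively associated. This property is preserved by combining independent families and by taking increasing functions of disjoint subfamilies [7]. Thus the test results are negatively associated, and the probability that specified tests are all positive is at most the product of their probabilities.

A negative object of part $l$ is therefore unresolved with probability at most $e^{-t}$, where $t$ is the left side of (4) less $o(v/J)+O(1)$. The last term of (4) absorbs this error. □

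Our main result is that no design does appreciably better.

**THEOREM 1.** *For every $L$, $\kappa$, and $0<\epsilon<1$ there is a $J_0$ such that, under (1) and for every $\pi$ on $[J,\kappa J]^L$,*

$$F^*((1+\epsilon)v)\le E^*(v)\le F^*((1-\epsilon)v).$$

*The values $F^*$ are attained precisely at the stationary measures, whose exponents are unique on the support of $\pi$.*

*Proof.* In view of Lemmas 1 and 2, only the left inequality remains. It is a consequence of the following comparison, which is proved in section 5. Let $N_l(\mathbf j)$ be the expected number of unresolved negatives in part $l$, given $\mathbf j$.

**THEOREM 2.** *For every $L$, $\kappa$, and $\epsilon>0$ there is a $J_0$ with the following property. Under (1), for every design there is one measure $\nu$ of mass $v$ such that, simultaneously for all $l$ and all integer vectors $\mathbf j\in[J,\kappa J]^L$,*

$$N_l(\mathbf j)\ge n_l\exp\{-\Phi_l(\mathbf j,\nu)-\epsilon v/J\}.$$

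Apply this with $c\epsilon$ in place of $\epsilon$ and average over $\pi$. We obtain $E^*(v)\ge e^{-c\epsilon v/J}F^*(v)$, and (3) completes the proof of Theorem 1. □

**COROLLARY 1.** *Let $\pi$ be a point mass at $\mathbf j$. Then*

$$F^*(v)=\sum_l\min(n_l,\Lambda j_l),\qquad\text{where}\quad\sum_l j_l\log^+\frac{n_l}{\Lambda j_l}=v\log^22.$$

*Under (1), with $J_0$ large, every random incidence design with $v$ tests is matched or beaten by a design with at most $(1+\epsilon)v/(e\log^22)$ tests.*

*Proof.* Every nonnegative vector of exponents with equality in (2) is attained by $v\delta_{\mathbf r}$, with $r_l=\Phi_l/(v\log2)$. Minimizing $\sum n_le^{-\Phi_l}$ under (2) gives $\Phi_l=\log^+(n_l/(\Lambda j_l))$.

A random incidence design has $\mathbb E(\tilde N)=\sum(n_l-j_l)(1-Rr_l)^v$, where $R=\prod(1-r_l)^{j_l}$ [3]. Since $R\le e^{-\mathbf j\cdot\mathbf r}$, we have $\sum j_lRr_l\le1/e$, and hence

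$$-v\sum_l j_l\log(1-Rr_l)\le v/(e-J^{-1}).$$

Thus its expectation is at least $\frac12F^*(v')$, with $v'=v/((e-J^{-1})\log^22)$. Now use (3) and Lemma 2. □

## 4. Overlaps of tame random sets.

Write $B=v/J^2$. This is the order of the overlap of two independent random sets of density $1/J$.

**DEFINITION.** A random set $A\subseteq[v]$ is *$C$-tame* if $\mathbb P(a\in A)\le C/J$ for all $a$ and, for an independent copy $A'$,

$$\log\mathbb E\exp(|A\cap A'|/C)\le CB.$$

Every random subset of a $C$-tame set is $C$-tame.

**THEOREM 3.** *For $C,\Theta\ge1$ and $\epsilon>0$ there is a $J_1$ with the following property. Let $v\ge J\ge J_1$, and let $A$ and $X$ be independent $C$-tame sets. Then*

$$\mathbb E_A\max_{\vartheta\in[0,\Theta]^A}\Big\{\sum_{a\in A}\vartheta_a\mathbb P(a\in X)-\log\mathbb E_X\prod_{a\in A\cap X}(1+\vartheta_a)\Big\}\le\epsilon B.$$

Small inclusion probabilities alone would not suffice: a random row and a random column of a $J\times J$ array always meet exactly once.

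We need two lemmas. We shall also use Gibbs's inequality: if $P$ is a distribution and $W$ is a nonnegative weight, then $\mathbb E_P\log(W/P)\le\log\sum W$.

A *probe* of $A$ at $a$, with rate $\rho<1$, is a trial with success probability $\rho\,\mathbf 1\{a\in A\}$. A *history* is a finite sequence of probes and of auxiliary random choices. The location and rate of each probe, and the distribution of each auxiliary choice, depend only on the preceding history. We write $\theta_a$ for the conditional probability of $a\in A$, given the current history.

**LEMMA 3.** *Let $A$ be $C$-tame and let $\gamma=1/(3C)$. If no test is probed more than twice, then*

$$\gamma\,\mathbb E\sum_a(\theta_a^{\rm final})^2\le CB+\mathbb E\sum_{\rm probes}\rho\theta_a\log\frac{e\rho}{\gamma\theta_a},$$

*where each summand is evaluated just before its probe.*

*Proof.* Let $A$ and $A'$ be conditionally independent copies, given the final history $H$. The left side is $\gamma\,\mathbb E|A\cap A'|$. The probability $P(A,A',H)$ is the product of the two prior probabilities, the probabilities of the auxiliary choices, and one factor for each probe. With $p=\rho\theta_a$, that factor is $(\rho/\theta_a)\mathbf 1\{a\in A\cap A'\}$ for a success and at most $1/(1-p)$ for a failure.

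Define $W$ by replacing these factors with $\gamma\mathbf 1\{a\in A\cap A'\}$ and $1$, respectively. Since $-(1-p)\log(1-p)\le p$, the expectation of $\log(P/W)$ is at most the last term in the statement. For fixed $A,A'$, the sum of $W$ over histories is at most the product of the prior probabilities and $(1+\gamma)^{2|A\cap A'|}$. Apply Gibbs's inequality to $We^{\gamma|A\cap A'|}$ and use tameness. □

Next, let each element of $A$ emit marks according to a Poisson process of rate $1/J$. Let $\theta^k_a$ be the conditional probability of $a\in A$, given the marks up to time $k$. This observation is equivalent to probing every test once, with rate $1-e^{-k/J}$. Define

$$\Gamma(A)=\sup_{k\ge1}\frac{1}{k^3B}\,\mathbb E\sum_a(\theta_a^k)^2.$$

The entrywise inner product of two covariance matrices is nonnegative. The following lemma shows that it remains nearly so when a sparse set of entries is discounted, even if that set includes the diagonal.

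**LEMMA 4.** *For $K\ge1$ and $\eta>0$ there is a $\zeta>0$ with the following property. Let the indicator vectors of $A$ and $X$ have covariance matrices $U$ and $V$, and let $\Gamma(A),\Gamma(X)\le K$. Suppose that, for every $a$ in a set $I$, both inclusion probabilities are at most $K/J$ and both $\sum_bU_{ab}^2$ and $\sum_bV_{ab}^2$ are at most $K/J^2$. If $w\in[0,1]^{I\times I}$ has at most $\zeta J^2v$ entries different from $1$, then*

$$\sum_{a,b\in I}w_{ab}U_{ab}V_{ab}\ge-\eta B.$$

*Proof.* Matrices are restricted to $I\times I$. We use the Frobenius norm, the positive semidefinite order $\preceq$, and the entrywise negative part $N_-$. Note that $\|U\|^2,\|V\|^2\le KB$.

Fix $\sigma>0$. We first find a matrix $0\preceq N\preceq U$ such that, after deleting at most $\sigma v$ indices,

$$|U_{ab}-N_{ab}|\le\lambda/J^2,\qquad\|N_-\|\le4\sqrt{\sigma B},\tag{5}$$

where $\lambda$ depends only on $K$ and $\sigma$.

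Put $M^k_{ab}=\mathbb E(\theta^k_a\theta^k_b)$ and $N^k_{ab}=\mathbb P(a,b\in A)-M^k_{ab}$. Then $N^k$ is the expected conditional covariance matrix. It is positive semidefinite, decreases with $k$, and equals $U$ at $k=0$. Consequently,

$$\|N^k-N^{k'}\|^2\le\|N^k\|^2-\|N^{k'}\|^2,\qquad k\le k'.\tag{6}$$

Consider $\mathcal E(k)=\mathbb E\sum_{b\in I}J\theta_b^k\log(J\theta_b^k)$. The inequality $x\log x\le3x\log k+x^2/k^3$ gives

$$-v\le\mathcal E(k)\le Kv(3\log k+1),\qquad k\ge1.$$

Marks arrive at $a$ at the conditional rate $\theta_a^k/J$, and a mark conditions the distribution on $a\in A$. Since $\theta^k$ is a martingale, its jump formula gives

$$\mathcal E'(k)=\mathbb E\sum_{a\in[v]}\sum_{b\in I}\varphi\big(\mathbb P(a,b\in A\mid\text{marks}),\ \theta_a^k\theta_b^k\big),$$

where $\varphi(x,y)=x\log(x/y)-x+y$. This function is nonnegative and jointly convex, and it is at least $(y-x)^2/(2y)$ when $x\le y$. Hence

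$$2\mathcal E'(k)\ge D(k):=\sum_{a,b\in I}(N^k_{ab})_-^2/M^k_{ab}.$$

Because $\mathcal E(k)/v$ grows at most logarithmically, $D(k)/v$ becomes smaller than any prescribed positive number somewhere in a sufficiently long interval.

Starting with $k_0=1$, set $\lambda_i=Kk_i^3/\sigma$ and choose $k_{i+1}\ge k_i$ with $D(k_{i+1})\le\sigma v/\lambda_i$. These choices can be bounded in terms of $i,K,\sigma$. By (6), some $i\le K/\sigma$ satisfies $\|N^{k_i}-N^{k_{i+1}}\|^2\le\sigma B$. Take $N=N^{k_i}$.

Delete the indices with $M^{k_i}_{aa}>\lambda_i/J^2$. There are at most $\sigma v$ of these, since $\Gamma(A)\le K$. On the remaining indices, the entries of $M^{k_i}$ and of $M^0$ lie in $[0,\lambda_i/J^2]$. As $U-N=M^{k_i}-M^0$, the first part of (5) follows.

For a remaining entry, let $n=(N^{k_{i+1}}_{ab})_-$ and $d=|N^{k_{i+1}}_{ab}-N_{ab}|$. Then $n\le M_{ab}^{k_{i+1}}\le\lambda_i/J^2+d$. Thus either $n\le2d$ or $M_{ab}^{k_{i+1}}\le2\lambda_i/J^2$. It follows that

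$$\sum n^2\le4\sigma B+2\lambda_iD(k_{i+1})/J^2\le6\sigma B,$$

and the triangle inequality completes (5).

Construct $N'$ from $V$ in the same way, and delete both exceptional sets of indices. By the Cauchy–Schwarz inequality in each row, this changes the sum in the lemma by at most $4\sigma KB$. On the remaining indices $\sum U_{ab}V_{ab}\ge\sum N_{ab}N'_{ab}$, by the semidefinite ordering. Therefore

$$\begin{aligned}\sum w_{ab}U_{ab}V_{ab}&\ge\sum w_{ab}N_{ab}N'_{ab}-\sum_{w_{ab}\ne1}|U_{ab}V_{ab}-N_{ab}N'_{ab}|\\&\ge-8\sqrt{\sigma K}\,B-2\lambda\sqrt{\zeta K}\,B.\end{aligned}$$

Choose $\sigma$ small and then $\zeta$ small. □

*Proof of Theorem 3.* For each $A$, choose a maximizing $\vartheta$ and retain each $a\in A$ independently with probability $\vartheta_a/\Theta$. The retained set is $C$-tame. By Jensen's inequality, it therefore suffices to prove, for all $C$-tame $A,X$, for $0<\epsilon<1/2$, and for large $J$, that

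$$\Psi:=\mathbb E_A\log\mathbb E_X(1+\Theta)^{|A\cap X|}\ge\Theta B_0-5\epsilon\Theta C^2B.\tag{7}$$

Here $B_0=\sum_a\mathbb P(a\in A)\mathbb P(a\in X)\le C^2B$. We may assume that $\Psi<\Theta B_0$.

*The process.* We repeatedly update a pair of distributions, initially those of $A$ and $X$. Denote their current inclusion probabilities by $z_a=(\theta_a,q_a)$ and their current covariance matrices by $U,V$. The *level* of test $a$ is $J(\theta_a+q_a)$. Put

$$d_{ab}=(U_{ab}/\theta_a,\ V_{ab}/q_a),\qquad s_a=\sum_b|d_{ab}|^2.$$

There are two kinds of step at $a$. In each, the distributions are updated by Bayes's rule.

- A *joint step* probes $A$ with rate $\Theta q_a$ and $X$ with rate $\Theta\theta_a$. Both probes have success probability $p=\Theta\theta_aq_a$, and we give them the same outcome.
- A *separate step* probes $A$ with rate $q_a/2$ and $X$ with rate $\theta_a/2$. Both have success probability $p=\theta_aq_a/2$, and we give them independent outcomes.

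Both distributions are martingales. A success changes the corresponding component of $z_b$ by that component of $d_{ab}$, and a failure changes it by $-p/(1-p)$ times as much. Thus the expected sum of the squared increments of all the $z_b$ in one step is $ps_a/(1-p)$.

We shall choose constants $S,\eta,m$, then $4C=K_1<\lambda_1<K_2<\dots<\lambda_m<K_{m+1}$, and finally $J_1$. The process has $\lfloor(1-\epsilon)v\rfloor$ rounds, divided into $m$ consecutive epochs of at most $2v/m$ rounds each.

Initially all tests are *live*. A test dies whenever $\theta_aq_a=0$. At the start of epoch $i$, all tests of level above $K_i/2$ die. During that epoch, a live test is *low* if its level is at most $K_i$. A round has two stages.

1. While some live test has $s_a>S$, the first such test dies and a separate step is made at it.
2. A test is drawn uniformly from those not previously drawn. If it is low, a joint step is made at it. In any case it dies.

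At most one step is made at each test. At the end, choose $A$ and $X$ independently from the final distributions. Each has its original distribution, and the process is a history of probes for each of them. Let $G$ be the expected sum of $p$ over the joint steps.

*A lower bound for $\Psi$.* In the joint probability $P(A,X,H)$, a successful joint step contributes the factor $\Theta\mathbf 1\{a\in A\cap X\}$. A failed joint step contributes

$$(1-\Theta q_a\mathbf 1\{a\in A\})(1-\Theta\theta_a\mathbf 1\{a\in X\})/(1-p).$$

The other factors are the prior probabilities and the conditional probabilities of the draws and of the separate probes.

Define $W$ by replacing each failed joint factor by $1$. For fixed $A,X$, the sum of $W$ over histories is at most the product of the prior probabilities and $(1+\Theta)^{|A\cap X|}$. Gibbs's inequality, conditional on $A$, gives $\Psi\ge\mathbb E\log(W/P)$. The conditional expected contribution of a joint step is

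$$-\theta_a(1-\Theta q_a)\log(1-\Theta q_a)-q_a(1-\Theta\theta_a)\log(1-\Theta\theta_a)+(1-p)\log(1-p).$$

This is at least $p(1-\Theta q_a-\Theta\theta_a)$. Once $J\ge\Theta K_m/\epsilon$, we obtain

$$\Psi\ge(1-\epsilon)G,\qquad\text{and hence}\qquad G\le2\Theta C^2B.\tag{8}$$

*The total variation of the martingales.* Let $\Omega$ be the expected final value of $\sum_a|z_a|^2$, and let $Q_i$ be the expected sum of squared increments during epoch $i$. Then $\sum Q_i\le\Omega$. The expected sum of $p$ over separate steps is at most $\Omega/S$.

Apply Lemma 3 to both $A$ and $X$, and add the results. In each step the terms $p\log(q_a/\theta_a)$ and $p\log(\theta_a/q_a)$ cancel. Thus

$$\gamma\Omega\le2CB+2(G+\Omega/S)\log(e\Theta/\gamma).\tag{9}$$

We require $S\ge4\gamma^{-1}\log(e\Theta/\gamma)$. Then (8) and (9) give $\Omega\le C_1B$, where $C_1$ depends only on $C,\Theta$.

Now stop just before the draw of any given round, and observe Poisson marks for time $k$. Since $\rho\theta\log(e\rho/(\gamma\theta))\le\rho^2/\gamma$, the resulting inclusion probabilities satisfy (9) with $2k^2B/\gamma$ added on the right. Their expected squares increase with $k$. Summing over $k=2,4,8,\dots$ shows that the distributions just before that draw satisfy

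$$\mathbb E\{\Gamma(A)+\Gamma(X)\}\le C_2,\tag{10}$$

where $C_2$ also depends only on $C,\Theta$.

Finally, a live test which is not low has at least doubled its level since the epoch began. If $z_b'$ was its value then, we have $\theta_bq_b\le2|z_b-z_b'|^2$. Hence, before any draw in epoch $i$,

$$\mathbb E\sum_{b\ \rm live,\ not\ low}\theta_bq_b\le2Q_i.\tag{11}$$

*Conservation of the overlap.* Given $\lambda_i$, take $K_{i+1}$ large enough that there is a smooth $\chi_i:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\lambda_i]$ and to $0$ on $[K_{i+1}/2,\infty)$, with $|t\chi_i'(t)|,|t^2\chi_i''(t)|\le\eta$. Put

$$\omega_i(\theta,q)=\theta q\,\chi_i(J(\theta+q)).$$

The diagonal entries of its Hessian are at most $9\eta/4$ in absolute value, and its mixed derivative is within $5\eta/4$ of $\chi_i$. Taylor's formula with integral remainder gives, for $d=(d',d'')$,

$$\omega_i(z+d)-\omega_i(z)-\nabla\omega_i(z)\cdot d\ge w\,d'd''-2\eta|d|^2.\tag{12}$$

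Here $w\in[0,1]$, and $w=1$ if both endpoints have level at most $\lambda_i$.

Let $n$ be the number of undrawn tests, so that $n\ge\epsilon v$ throughout, and set

$$\mathcal M=n^{-1}\sum_{b\ \rm live}\omega_i(z_b).$$

Initially $\mathcal M=B_0/v$, and a change of epoch does not decrease $\mathcal M$. The deaths at separate steps cost at most $2\Omega/(S\epsilon v)$ in total expectation. The two probes of a separate step may be performed one after the other, so that the product term in (12) vanishes for each.

A draw without its joint step would preserve $\mathcal M$ in expectation. To account for the joint step, use (12). The product term for a failure costs at most $p/2$ times the expected squared increment, and $p\le\eta$ for large $J$. Thus all squared-increment errors, for both kinds of step, total at most $3\eta\Omega/(\epsilon v)$. The remaining conditional expected change at a draw is at least

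$$\frac{\Theta}{n(n-1)}\sum_{a\ \rm low}\ \sum_{b\ \rm live}w_{ab}U_{ab}V_{ab},\tag{13}$$

where $w_{aa}=0$, and otherwise $w_{ab}$ is the weight in (12) for a success at $a$.

For each live $b$ we have $\sum_a|U_{ab}V_{ab}|\le S\theta_bq_b$. By (11), the terms of the double sum with $b$ not low have expectation at least $-2SQ_i$.

The terms with $a$ and $b$ both low always total at least $-SK_i^2B$. Choose $K\ge SK_i^2\max(1,C_2/\eta)$, with $K\ge K_i$. By (10), the low tests satisfy the hypotheses of Lemma 4 on the distributions, except with probability at most $\eta/(SK_i^2)$. Let $\zeta$ be given by that lemma.

If $a,b$ are low and $w_{ab}\ne1$, a success at $a$ raises the level of $b$ above $\lambda_i$. This includes $b=a$ when $J>\lambda_i$. Then $|d_{ab}|^2\ge(\lambda_i-K_i)^2/(2J^2)$, so each row has at most $2SJ^2/(\lambda_i-K_i)^2$ such entries. Choose $\lambda_i$ to make this at most $\zeta J^2$. Lemma 4 now shows that these terms have expectation at least $-2\eta B$.

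Summing all the losses, we find that before every draw

$$v\,\mathbb E\mathcal M\ge B_0-(2/S+3\eta)\Omega/\epsilon-\Theta\epsilon^{-2}(2\eta B+4S\Omega/m).$$

Recall that $\Omega\le C_1B$. Choose $S$ large, then $\eta$ small, and then $m$ large, so that the right side is at least $B_0-\epsilon B$ and $4C_1/(\epsilon m)\le\epsilon$. These choices do not involve the $K_i$ or $\lambda_i$.

A draw contributes $\Theta n^{-1}\sum_{a\ \rm low}\theta_aq_a$ to $G$, in conditional expectation. Using (11) once more, and $v\ge1/\epsilon$, gives

$$G\ge\Theta\{(1-2\epsilon)B_0-\epsilon B-4\Omega/(\epsilon m)\}\ge\Theta B_0-4\epsilon\Theta C^2B.$$

Together with (8), this proves (7) and Theorem 3. □

## 5. Comparison with an arbitrary design.

We now prove Theorem 2. A small fraction of the positives will be used to reduce each column to a tame set. Theorem 3 will then describe the effect of the other positives.

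Fix $0<\delta\le1/(10\kappa)$. All statements below hold when $J_0$ is sufficiently large in terms of $L,\kappa,\delta$. Put

$$k=\lfloor\delta J\rfloor,\quad u=\frac v{\delta k},\quad d=\lceil u/k\rceil,\quad\gamma=\delta^3,\quad t=\frac{\delta^3}{k^2},\quad D=\gamma u.$$

Then $1\le\delta v/J\le D\le2\delta v/J$.

Choose a *target* $i$ uniformly from part $l$. A *sample* from part $g$ is the column of a uniformly chosen object of that part, replaced by the empty set if the object is $i$. Let $P_l(\mathbf j)$ be the probability that independent samples, $j_g$ from each part $g$, cover $x_i$. The distinct sampled objects other than $i$ can be enlarged to a uniformly distributed set of positives not containing $i$. Consequently,

$$N_l(\mathbf j)\ge(n_l-j_l)P_l(\mathbf j)\ge n_lP_l(\mathbf j)/2.\tag{14}$$

Let $T$ be a sample from part $l$, and write $\mu_i(S)=\mathbb P(S\subseteq T\mid i)$. Call $i$ *exceptional* if $\mu_i(S)=0$ for some $S\subseteq x_i$ with $|S|\le d$. Each such $S$ is nonempty and accounts for only one object.

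If $d=1$, there are at most $v$ exceptional objects. Otherwise $d\le2u/k$, and there are at most $(ev/d)^d\le\exp\{O_\delta(B\log J)\}$. Since $n_l\ge Je^{v/(\kappa J)}$, in either case there are at most $\delta n_l$.

Define

$$Z_i=\sum_{S\subseteq x_i,\ |S|\le d,\ \mu_i(S)>0}t^{|S|}/\mu_i(S).$$

A nonempty set contained in $h\ge2$ columns contributes at most $t^{|S|}h/(h-1)\le2t^{|S|}$ to $\mathbb EZ_i$. Hence $\mathbb EZ_i\le(1+2t)^v$, while $Z_i\ge1$. By the inequalities of Jensen and Markov, $\log Z_i\le2tv/\delta$ except with probability $\delta$.

Let $R_0$ be the part of $x_i$ left uncovered by $k$ samples from part $l$. If a fraction $\mu$ of the columns of that part contain $a$, then

$$\mathbb P(a\in R_0)\le\mu e^{-k\mu+k/n_l}\le1/k.$$

Thus $|R_0|\le u$ except with probability $\delta$. Call $(i,R_0)$ *good* if $i$ is not exceptional, $\log Z_i\le2tv/\delta$, and $|R_0|\le u$. Its probability $p_l$ is at least $1-3\delta$.

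Take $k$ further samples from part $l$, and let $R_s$ be what remains of $R_0$ after $s$ of them. Let $\tau$ be the first $s\ge0$ for which

$$\mathbb E_T\,e^{\gamma|R_s\cap T|}\le e^{2D/k}.\tag{15}$$

For good $(i,R_0)$, let $A_l$ have the conditional distribution of $R_\tau$, given $i$, $R_0$, and $\tau\le k$. Otherwise let $A_l$ be empty.

**LEMMA 5.** *For every good $(i,R_0)$, the conditional probability of $\tau\le k$ is at least $e^{-2D}$. The set $A_l$ is $\delta^{-3}$-tame.*

*Proof.* Until $\tau$, the sequence $\exp(-\gamma|R_s|-2Ds/k)$ is a submartingale. It starts at a value of at least $e^{-D}$ and never exceeds $1$. Stopping at $\min(\tau,k)$ gives $e^{-D}\le\mathbb P(\tau\le k)+e^{-2D}$. As $D\ge1$, the first assertion follows.

Since $A_l\subseteq R_0$, its inclusion probabilities are at most $1/k$. An independent copy $A_l'$ is contained in a sample unless it comes from the same object. Thus (15) and (1) give

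$$\mathbb Ee^{\gamma|A_l\cap A_l'|}\le e^{2D/k}+e^D/n_l\le e^{8B}+1/J\le e^{9B}.\qquad\square$$

The next lemma allows a few remaining tests to be covered cheaply. Put $y=(\delta^6/(2e))^2$.

**LEMMA 6.** *Given good $(i,R_0)$ and $A_l$, every $Y\subseteq A_l$ is covered by $k$ new samples from part $l$ with probability at least $e^{-6D}y^{|Y|}$.*

*Proof.* Let $\xi$ be the product, over $a\in Y$, of the number of these samples containing $a$. Then

$$\mathbb E\xi=\sum_{\sigma:Y\to[k]}\ \prod_{s=1}^k\mu_i(\sigma^{-1}(s)).$$

There are at least $(kd/e)^{|Y|}$ injections of $Y$ into $[k]\times[d]$, and at most $d^{|Y|}$ of them project to any one map $\sigma$. Hence at least $(k/e)^{|Y|}$ maps have all fibers of size at most $d$.

The sum over these maps of $\prod_st^{|\sigma^{-1}(s)|}/\mu_i(\sigma^{-1}(s))$ is at most $Z_i^k\le e^{2D}$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\xi\ge(k^2t/e^2)^{|Y|}e^{-2D}.$$

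On the other hand, $x\le(2/(e\gamma))e^{\gamma x/2}$ and (15) give $\mathbb E\xi^2\le(2/(e\gamma))^{2|Y|}e^{2D}$. The result follows from $\mathbb P(\xi>0)\ge(\mathbb E\xi)^2/\mathbb E\xi^2$. □

Put $\Theta=1/y$ and $q_{g,a}=\mathbb P(a\in A_g)$. Given the target and $A_l$, define

$$\Delta_g=\max_{\vartheta\in[0,\Theta]^{A_l}}\Big\{\sum_{a\in A_l}\vartheta_aq_{g,a}-\log\mathbb E_{T_g}\prod_{a\in A_l\cap T_g}(1+\vartheta_a)\Big\},$$

where $T_g$ is a sample from part $g$. Taking $\vartheta=0$ shows that $\Delta_g\ge0$.

**LEMMA 7.** *For every $g$, $\mathbb E\Delta_g\le\delta B/(L\kappa)$.*

*Proof.* If $g\ne l$, a sample contains a copy of $A_g$ independent of $A_l$, and Theorem 3 applies.

For $g=l$, color the objects of part $l$ with $m$ colors. Let $A^{(h)}$ equal $A_l$ when the target has color $h$, and be empty otherwise. Define $A^{(-h)}$ in the same way for the remaining colors. When the target has color $h$, a sample contains an independent copy of $A^{(-h)}$. Applying Theorem 3 to each pair $A^{(h)},A^{(-h)}$ gives

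$$\mathbb E\Delta_l\le m\epsilon'B+\Theta\sum_{a,h}\mathbb P(a\in A^{(h)})^2,$$

where $\epsilon'$ can be made arbitrarily small.

Each object contributes at most $1/n_l$ to $q_{l,a}$. For a uniformly random coloring, the last sum therefore has expectation at most

$$\sum_a(q_{l,a}^2/m+q_{l,a}/n_l)\le v/(mk^2)+v/(kn_l).$$

Fix a coloring which achieves this bound. Choose $m$ large and then $\epsilon'$ small, and use $n_l/J\ge e^{J_0/\kappa}$. □

*Proof of Theorem 2.* Put $\mathbf r_a=(1-3\delta)(q_{1,a},\dots,q_{L,a})$, and let $\nu$ have one unit of mass at each $\mathbf r_a$. This measure depends on neither $l$ nor $\mathbf j$.

Fix the target and $A_l$. For $Y\subseteq A_l$ and numbers $y_a\in[y,1]$, use $\vartheta_a=1/y_a-1$ on $Y$, and zero elsewhere, in the definition of $\Delta_g$. We obtain

$$\begin{aligned}\mathbb E_{T_g}\prod_{a\in Y\setminus T_g}y_a&\ge e^{-\Delta_g}\prod_{a\in Y}y_ae^{q_{g,a}(1/y_a-1)}\\&\ge e^{-\Delta_g}\prod_{a\in Y}\{1-(1-y_a)(1-q_{g,a})\}.\end{aligned}$$

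The new factors again lie in $[y,1]$, so this inequality can be iterated, beginning with $y_a=y$. Use $j_g-3k\ge(1-3\delta)j_g$ samples from each part $g$. If $Y$ is the subset of $A_l$ which they leave uncovered, then

$$\mathbb Ey^{|Y|}\ge\exp\Big\{-\sum_gj_g\Delta_g-\sum_{a\in A_l}\psi(\mathbf j\cdot\mathbf r_a)\Big\}.\tag{16}$$

The other $3k$ samples from part $l$ suffice for $R_0$, for Lemma 5, and for Lemma 6. Hence $P_l(\mathbf j)$ is at least $e^{-8D}$ times the expectation of the right side of (16), restricted to good $(i,R_0)$.

Both sums in (16) are nonnegative. The first has expectation at most $\delta v/J$, by Lemma 7, and the second has expectation $\Phi_l(\mathbf j,\nu)/(1-3\delta)$. Jensen's inequality, conditional on goodness, yields

$$P_l(\mathbf j)\ge p_l\exp\Big\{-8D-\frac{\delta v/J+\Phi_l(\mathbf j,\nu)/(1-3\delta)}{p_l}\Big\}.$$

Now $p_l\ge1-3\delta$, $1\le D\le2\delta v/J$, and $\Phi_l\le v/J$ by (2). Together with (14), these give

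$$N_l(\mathbf j)\ge n_l\exp\{-\Phi_l(\mathbf j,\nu)-O(\delta)\,v/J\},$$

with an absolute implied constant. Choosing $\delta$ small proves Theorem 2. □

## 6. Discussion.

For known numbers of positives, Corollary 1 has the form of the estimate in [3]. Write $j_T=\sum j_l$. If $\Lambda\le n_l/j_l$ for every $l$, then

$$F^*(v)=j_T\prod_l(n_l/j_l)^{j_l/j_T}\,\exp(-v\log^22/j_T).$$

The geometric mean of [3] persists, and $1/e$ is replaced by $\log^22$. Every stationary measure has $\mathbf j\cdot\mathbf r=\log2$ on its support, and it places an object of part $l$ in $\log_2^+(n_l/(\Lambda j_l))$ tests. Thus a logarithmic dependence upon the prior remains optimum when all designs are admitted.

Known numbers of positives also allow the parts to be tested separately without loss to first order, because a stationary measure can be placed on the coordinate axes. Dependent numbers of positives behave differently. Let $L=2$, and let $\mathbf j$ equal $(J,\kappa J)$ or $(\kappa J,J)$ with equal probability. Taking $r_1=r_2=\log2/((1+\kappa)J)$ makes all four exponents equal to $v\log^22/((1+\kappa)J)$. By (2), the smallest exponent cannot be larger. A measure on the axes has an exponent of at most $v\log^22/(2\kappa J)$. For parts of equal size, separation therefore requires asymptotically $2\kappa/(1+\kappa)$ times as many tests.

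The results also apply to independently positive objects with one prior probability for each part. Suppose that the mean numbers of positives lie in $[2J,\kappa J]$, that $\log n_l\le\kappa J$, and that (1) holds. Choose $\kappa'\ge\kappa$ so that each count exceeds $\kappa'J$ with probability at most $e^{-(\kappa^2+1)J}$, and restrict the sum defining $F$ to $[J,\kappa'J]^L$. The lower bound of Theorem 1 holds term by term. For the upper bound, the upper tails are negligible by (2), since $v/J\le\kappa^2J$. Raising the counts below $J$ to $J$ costs at most a factor $2^L$, because the covering probability increases with the counts and each count is more likely to lie in $[J,\kappa'J]$ than below it. By (3), bounded factors are absorbed in $\epsilon$.

Some assumption of large counts is necessary. If every $j_l$ equals one, give each part its own tests and use uniformly random columns of half that length. The exponents then total $(1-o(1))v\log2$, which exceeds the bound (2). Our proof does not treat counts of different orders of magnitude or an unbounded number of parts, and its threshold $J_0$ is far too large for numerical use. Finding a practical threshold, and the optimum when some parts contain only a few positives, are natural next problems.
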